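\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\Large\bf Limits of Threshold Monotonicity in a Non-Stationary\\ Inventory-Queue with Falling Charging Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the finite-horizon inventory-queue with which Cheng and Yao (2026) model a battery-swapping station with $N$ batteries, $K$ chargers and exponential charging times. The optimal policy has a threshold, and the known sufficient and necessary conditions for it to increase over time are far apart. Assuming that a charge always costs less than a lost demand, we show how far these conditions can be improved.

First, the threshold increases for all station sizes, charging speeds and constant demand rates if and only if the charging cost increases up to some time, after which the margin (penalty minus cost) is log-convex. Second, for costs without downward jumps and a load of at least $\rho$, we study the largest relative rate of cost decline that guarantees an increasing threshold on every horizon. For fixed $\rho$ this rate is $\exp(-\Theta(N))$. When $K=o(N)$ it is $\exp(-\gamma(\rho)N+o(N))$, with an explicit exponent that changes form at $\rho\approx0.682$ and stays positive in overload. In the matching examples the cost is exponentially close to a constant, yet the optimal action in one state switches arbitrarily many times.
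\end{abstract}

\section{Introduction}

We consider a battery-swapping station that holds $N$ batteries and $K\le N$ chargers and operates over a horizon $[0,T]$. Vehicles arrive as a Poisson process with rate $\lambda(t)$. Each one trades a depleted battery for a charged one, or is lost at a penalty $\pi$ if none is ready. Charging times are exponential, and one charge at the prices of time $t$ has expected cost $e(t)$.

Cheng and Yao (2026) \cite{cy} prove that it is optimal to charge at full capacity when the number of depleted batteries is at least a threshold $i_t^{\min}$, and to idle otherwise. They then ask when $i_t^{\min}$ is increasing in $t$, in which case the whole policy is described by one switch-off time per state. (Throughout, ``increasing'' and ``decreasing'' are meant weakly.) Write $\Lambda=\Lambda(t,T):=\int_t^T\lambda$, take the mean charging time as the time unit, and suppose that $e$ has no downward jumps. Their Theorem~2 shows that
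\begin{equation}\label{cysuff}
\dot e(t)>-\pi\lambda(t)\exp(-\Lambda)\,
\min\left\{1,\ \exp(-K(T-t))\min\Big\{\Lambda,\frac{\Lambda^{N-1}}{(N-1)!}\Big\}\right\}
\end{equation}
is sufficient, and that
\begin{equation}\label{cynec}
\dot e(t)\ge-\lambda(t)\bigl(\pi-e(t)\bigr)
\end{equation}
is necessary at the times when some state is indifferent between charging and idling.

The decline allowed by \eqref{cysuff} vanishes exponentially with the remaining horizon, whereas \eqref{cynec} involves neither the horizon nor the size of the station. Our aim is to find out how much of this gap can be closed. We assume throughout that $e(t)<\pi$.

\subsubsection*{Related Literature}

Monotonicity of optimal service rates in the \emph{state} is classical; see Stidham and Weber (1989) \cite{stidham} and George and Harrison (2001) \cite{harrison}. Widrick, Nurre and Robbins (2018) \cite{widrick} derive structural properties for a discrete-time swapping station.

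Monotonicity in \emph{time} is more sensitive to the data. Gallego and van Ryzin (1994) \cite{gallego} prove it for dynamic pricing with homogeneous demand. Zhao and Zheng (2000) \cite{zhao} show that it can fail when willingness to pay varies over time, and give a sufficient condition. Milazzo (2024) \cite{milazzo} gives sufficient conditions for a monotone boundary in time-inhomogeneous optimal stopping. These models have no replenishment. For the present model, the best results known to us are \eqref{cysuff} and \eqref{cynec}.

We take the marginal-cost equations and their ordering from \cite{cy}. We also borrow three general ideas: comparison and monotone trajectories for cooperative differential equations \cite{smith,walter}; the exponential change of measure behind large-deviations lower bounds \cite{shwartz}; and the reading of the increments of a monotone solution as the law of a particle with rank-dependent drift, as in \cite{jourdain}.

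\subsubsection*{Key Contributions}

\begin{itemize}
\item We characterize the costs for which the threshold increases for all $N$, $K$, charging speeds and constant (equivalently, decreasing) demand rates (Theorem~\ref{thm:shape}). Once the cost starts to fall, $\pi-e(t)$ must be log-convex, and nothing more is needed. As a consequence, the constant in \eqref{cynec} cannot be improved.

\item For a load of at least $\rho$, we give a sufficient condition on $\dot e$ that does not involve the horizon, and we show that it has to be exponentially restrictive in $N$ (Theorem~\ref{thm:rate}). For fixed $\rho$, the exponents in our two bounds agree asymptotically when $K=o(N)$, and up to a constant factor for all $K\le N$.

\item For constant data and a load above $\rho_c\approx0.682$, the same estimates locate the optimal switch-off time of each state $K<i<N$, to within $O(\sqrt{N-i})$ expected arrivals (Corollary~\ref{cor:curve}).
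\end{itemize}

The model is set up in \S\ref{sec:model}. We treat all stations at once in \S\ref{sec:shape} and a given station in \S\ref{sec:rate}, and conclude in \S\ref{sec:concl}. The longer proofs are in the appendices.

\section{The Replenishment Problem}\label{sec:model}

\subsection{Model and Known Structure}

A \emph{station} is a triple $(N,K,\mu)$ with $1\le K\le N$ and $\mu>0$. Its state $i\in\{0,\dots,N\}$ counts the depleted batteries. An arrival raises $i$ by one if $i<N$, and costs $\pi$ if $i=N$. At any moment the controller may run up to $i\wedge K$ chargers. Each running charger lowers $i$ by one at rate $\mu$ and costs $\mu e(t)$ per unit of time, so a faster charger draws proportionally more power. The objective is the expected total cost on $[0,T]$. Rescaling time gives $\mu=1$, which is the model of \cite{cy}.

The functions $\lambda$ and $e$ are right-continuous, and continuous at $T$. They consist of finitely many pieces, each of which extends to a $C^1$ function on a closed interval. We assume
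\[
\inf\lambda>0,\qquad 0<\inf e\le\sup e<\pi .
\]
A dot denotes the right derivative in $t$.

Let $V(t,i)$ be the optimal cost-to-go. Put $\Delta_i(t):=V(t,i)-V(t,i-1)$ for $1\le i\le N$, and $\Delta_{N+1}:=\pi$. Let $\delta_i:=\Delta_i-\Delta_{i-1}$ for $2\le i\le N+1$, and $u_i:=\mu(i\wedge K)$. By \cite[Proposition~1, Lemma~1 and Appendix~B]{cy}, the $\Delta_i$ are the continuous solution of
\begin{equation}\label{ode}
-\dot\Delta_i=\lambda\,(\Delta_{i+1}-\Delta_i)-u_i(\Delta_i-e)^++u_{i-1}(\Delta_{i-1}-e)^+,\qquad \Delta_i(T)=0,
\end{equation}
where the last term is absent for $i=1$, and they satisfy
\begin{equation}\label{order}
0\le\Delta_1(t)<\dots<\Delta_N(t)<\pi,\qquad t<T .
\end{equation}
State $i$ is \emph{active} at $t$ if $\Delta_i(t)>e(t)$. The optimal policy runs $i\wedge K$ chargers in active states and none in the others. The threshold $i_t^{\min}$ is the least active state, or $N+1$ if there is none. We call it \emph{monotone} if it is increasing on $[0,T]$, that is, if no inactive state later becomes active.

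\subsection{Two Tools}

A system $x'=F(s,x)$ is \emph{cooperative} if $F_j$ is increasing in $x_l$ for $l\ne j$. In reversed time, \eqref{ode} is cooperative. We use the standard \emph{comparison principle} \cite[\S10]{walter}. Let $F$ be cooperative, Lipschitz in $x$ and piecewise continuous in $s$. Then a subsolution ($x'\le F$) that starts below a supersolution ($x'\ge F$) stays below it, componentwise.

The second tool is the crossing argument behind \cite[Theorem~2]{cy}.

\begin{lem}\label{lem:contact}
Suppose that state $i$ is inactive at $t_1$ and active at $t_2>t_1$, and that $e$ has no downward jump in $(t_1,t_2]$. Then for some $t\in[t_1,t_2)$,
\[
\Delta_i(t)=e(t)\qquad\text{and}\qquad \dot e(t)\le-\lambda(t)\delta_{i+1}(t)<0 .
\]
\end{lem}

\begin{proof}
The function $\Delta_i-e$ is right-continuous and has no upward jump in $(t_1,t_2]$. Hence there is a last time $t\in[t_1,t_2)$ at which it is nonpositive. At $t$ it vanishes and has a nonnegative right derivative. By \eqref{ode} and \eqref{order}, $\dot\Delta_i(t)=-\lambda(t)\delta_{i+1}(t)<0$.
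\end{proof}

In particular, the threshold increases on every closed interval on which $e$ does \cite[Corollary~1]{cy}.

\section{Monotonicity in Every Station}\label{sec:shape}

\subsection{Log-Convex Margins}

We call $\pi-e(t)$ the \emph{margin}, and denote its growth rate by
\[
\theta(t):=\frac{-\dot e(t)}{\pi-e(t)} .
\]
The \emph{relative surplus} of state $i$ is
\[
y_i(t):=\frac{\Delta_i(t)-e(t)}{\pi-e(t)} .
\]
Thus $y_{N+1}=1$, and state $i$ is active exactly when $y_i>0$.

\begin{pro}\label{pro:convex}
Suppose that $\log(\pi-e)$ is convex and $\lambda$ is decreasing on $[t_0,T]$. Then, in every station, each $y_i^+$ is decreasing on $[t_0,T]$. \hfill$\Box$
\end{pro}

The reason is that a falling price acts as a holding cost, since a battery charged now could have been charged more cheaply later. Relative to the margin, this holding cost is $\theta(t)$. Log-convexity says that it rises over time, so it pushes the threshold in the same direction as the approaching deadline.

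A direct comparison of the solution with its time shift fails, because the $y_i$ of inactive states need not be monotone. However, inactive states do not enter the equations of the active ones. The proof in Appendix~\ref{app:convex} therefore compares only the active states, and adds them one at a time.

\subsection{Characterization}

For the converse we use a small, fast station whose optimal action reveals $\theta(t)$.

\begin{lem}\label{lem:fast}
Fix $e$ and a positive right-continuous step function $\ell$. Let $N=2$, $K=1$, $\lambda=a\ell$ and $\mu=a^2$. For every $t<T$,
\[
\lambda(t)y_1(t)+\mu y_1(t)^+\longrightarrow \ell(t)^2-\theta(t)\qquad(a\to\infty).
\]
In particular $\Delta_1(t)\to e(t)$. For large $a$, state $1$ is active at $t$ if $\theta(t)<\ell(t)^2$, and inactive if $\theta(t)>\ell(t)^2$. \hfill$\Box$
\end{lem}

A station that keeps only one battery ready loses demand at a rate of about $\lambda^2/\mu=\ell^2$. A second ready battery pays off when this rate exceeds the holding cost $\theta$. Appendix~\ref{app:fast} proves the lemma with explicit sub- and supersolutions.

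\begin{theorem}\label{thm:shape}
For a cost $e$ as in \S\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] The threshold is monotone for every station $(N,K,\mu)$ and every decreasing $\lambda$.
\item[(b)] The threshold is monotone for $N=2$, $K=1$, every $\mu$ and every constant $\lambda$.
\item[(c)] For some $t_0\in[0,T]$, $e$ is increasing on $[0,t_0]$ and $\log(\pi-e)$ is convex on $[t_0,T]$.
\end{enumerate}
Moreover, the threshold is monotone for every station and \emph{every} $\lambda$ if and only if $e$ is increasing.
\end{theorem}

\begin{proof}
Condition (c) implies (a), by Lemma~\ref{lem:contact} on $[0,t_0]$ and Proposition~\ref{pro:convex} on $[t_0,T]$. Clearly (a) implies (b).

Assume (b). We apply Lemma~\ref{lem:fast} with a constant $\ell^2=c$ and with $a$ large. Suppose that $e$ jumps down at $t$, and take $c>\theta(t)^+$. Then state~1 is active at $t$. It is inactive just before $t$, because $\Delta_1(t)<e(t^-)$. This contradicts (b), so $e$ has no downward jumps.

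Next let $t_1<t_2<T$ and $\theta(t_1)>0$. For any $c\in(0,\theta(t_1))$, state~1 is inactive at $t_1$. If $\theta(t_2)<\theta(t_1)$, we can also arrange $c>\theta(t_2)$, which makes state~1 active at $t_2$. If $e$ jumps up at $t_2$, then $\Delta_1(t_2)>e(t_2^-)$, so state~1 is active just before $t_2$. Both cases contradict (b).

Let $t_0:=\inf\{t<T:\theta(t)>0\}$, with $t_0:=T$ if the set is empty. Then $e$ is increasing on $[0,t_0]$. After $t_0$, $e$ is continuous and $\theta$ is increasing. Since $\theta$ is the right derivative of $\log(\pi-e)$, this is (c).

In the last assertion, sufficiency is Lemma~\ref{lem:contact}. If $e$ is not increasing, then either it jumps down, which was treated above, or $\theta(t_1)>0$ for some $t_1<T$. In the latter case pick $t_2\in(t_1,T)$, and apply Lemma~\ref{lem:fast} with $\ell(t_1)^2<\theta(t_1)$ and $\ell(t_2)^2>\theta(t_2)$.
\end{proof}

A cost that falls linearly has a strictly log-concave margin. However small its slope, it therefore breaks monotonicity in some station.

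A steep decline, on the other hand, can be harmless. Let $\lambda$ be constant and let $\pi-e(t)=\frac\pi2\exp(-\theta(T-t))$, with $0<\theta<\lambda$. The threshold is monotone by Theorem~\ref{thm:shape}. Going backward from $T$, we have $\pi-\Delta_N(t)=\pi\exp(-\lambda(T-t))$ until state $N$ becomes indifferent. For large $T$ this happens at $T-t=\log2/(\lambda-\theta)$, and there $\dot e=-\theta(\pi-e)$. Letting $\theta\uparrow\lambda$ shows that the factor $\lambda$ in \eqref{cynec} cannot be lowered.

\section{Monotonicity in a Given Station}\label{sec:rate}

We now fix $N$, $K$ and a lower bound $\rho>0$ on the load $\lambda(t)/(K\mu)$, and ask what a bound on the slope alone can guarantee. Consider the condition
\begin{equation}\label{slope}
e\text{ has no downward jumps, and }\ \dot e(t)\ge-\sigma\lambda(t)\min\{e(t),\pi-e(t)\}\ \text{ for all }t<T .
\end{equation}
The \emph{critical rate} $\sigma^*(N,K,\rho)$ is the supremum of those $\sigma\ge0$ for which \eqref{slope} implies a monotone threshold, for every $T$, every $\mu$ and every $\lambda(\cdot)\ge\rho K\mu$. Condition \eqref{cysuff} does not show that $\sigma^*>0$, and \eqref{cynec} does not rule out $\sigma^*\ge1$.

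\subsection{The Exponent}

Let $x_c=2.146\ldots$ be the positive root of $x-1=\log(1+x)$, and let $\rho_c:=x_c/(1+x_c)=0.682\ldots$. For $\rho\le\rho_c$, define
\begin{equation}\label{gamma1}
w:=\frac{\rho}{1-\rho},\qquad \gamma(\rho):=\log\frac1\rho .
\end{equation}
For $\rho>\rho_c$, write $m:=2x-\log(1+x)$, let $x\in(0,x_c)$ solve $x(1+x)/m^2=\rho$, and define
\begin{equation}\label{gamma2}
w:=\rho m,\qquad \gamma(\rho):=w-1-\log w .
\end{equation}
For example, $\rho=1$ gives $w\approx1.65$ and $\gamma\approx0.150$.

These formulas come from a random walk that steps forward at rate $1$ and back at rate $q\ge0$. Its rate function per unit of distance, when it spends time $\omega$ per unit of distance, is
\[
I_q(\omega):=\sup_{z>0}\{\log z-\omega h_q(z)\},\qquad h_q(z):=z+\frac qz-1-q .
\]
In particular, $I_0(\omega)=\omega-1-\log\omega$.

\begin{lem}\label{lem:exponent}
The numbers $w$ and $\gamma=\gamma(\rho)$ are well defined and positive. With $r:=1/\rho$:
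\begin{enumerate}
\item[(i)] $I_q(w)\le\gamma$ for all $q\in[0,r]$.
\item[(ii)] There are $\bar z>1$ and $\bar w>1$ such that $h_r(\bar z)\ge0$ and $\log\bar z-\bar w h_r(\bar z)=I_0(\bar w)=\gamma$. If $\rho>\rho_c$, then $\bar w=w$ and $h_r(\bar z)>0$. \hfill$\Box$
\end{enumerate}
\end{lem}

To interpret $\gamma$, suppose that the cost is constant and that $n$ batteries are ready. Charging one more is a mistake if the remaining demand never reaches it, which is a rare event for the walk with $q=0$. Waiting is a mistake if the stock later runs out despite full charging, which is a rare event for the walk with $q=r$. When the expected remaining demand is $\bar wn$, both risks are about $\exp(-\gamma n)$. A change of that order in the price can then reverse the decision. For $\rho\le\rho_c$, the second risk has by then reached the order of its infinite-horizon value $\rho^n$. The lemma is a calculation, given in Appendix~\ref{app:exponent}.

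\subsection{A Horizon-Free Bound on the Marginal Gap}

In view of Lemma~\ref{lem:contact}, we need a lower bound on $\delta_{i+1}$ only next to the threshold.

\begin{lem}\label{lem:gap}
There is a constant $C_0$, depending only on $\rho$, with the following property. Let $\lambda(\cdot)\ge\rho K\mu$, let $1\le i\le N$ and $n:=N-i$, and let \eqref{slope} hold with $0\le\sigma\le1/(C_0(n+1))$. If $\Delta_i(t)\le e(t)\le\Delta_{i+1}(t)$, then
\[
\delta_{i+1}(t)\ge\min\{e(t),\pi-e(t)\}\,\exp\bigl(-\gamma(\rho)n-C_0\sqrt{n+1}\bigr).
\]
\hfill$\Box$
\end{lem}

The bound in \cite[Lemma~2]{cy} carries a gap all the way from time $T$ back to time $t$, and so it decays with $T-t$. To avoid this loss, we draw a line through $(t,i)$ that rises by one state per $w$ expected arrivals. The line ends either at time $T$, where the marginal cost is $0$, or at state $N+1$, where it is $\pi$. Some gap on the line must therefore be large, and we carry that gap back along the line.

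The difficulty is that we do not know which states near the line are active. Lemma~\ref{lem:exponent}(i) deals with this, because it bounds the loss by $\gamma$ per state whatever the chargers are doing. The details are in Appendix~\ref{app:gap}.

\subsection{Matching Examples and the Critical Rate}

\begin{pro}\label{pro:example}
Let $\lambda$ be constant, $1\le i<N$ and $0<p<\pi$. Let $\beta$ be either of the numbers
\[
\text{(a)}\ \ \exp\bigl(-\gamma(\rho)(N-i)\bigr),\ \text{ for any }\rho\ge\lambda/u_i;
\qquad\qquad
\text{(b)}\ \ \prod_{j=i+1}^N\frac{\lambda}{u_j}.
\]
For every $\beta'>\beta$ and every integer $L$, there are a horizon $T$ and a piecewise linear cost $e$ without downward jumps such that
\[
|e(t)-p|\le\beta'p,\qquad \dot e(t)\in\{0,-\beta'\pi\lambda\}\qquad\text{for all }t<T,
\]
and state $i$ switches between active and inactive at least $L$ times. \hfill$\Box$
\end{pro}

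The construction, in Appendix~\ref{app:example}, works backward from $T$. It keeps the cost at $p$ until $\Delta_i$ and $\Delta_{i+1}$ are both very close to $p$, and then lets the cost cross $\Delta_i$ repeatedly.

For a numerical illustration, take the baseline station of \cite[\S6.1]{cy} with demand held at its night-time rate: $N=23$, $K=20$ and $\lambda/\mu=5.68\times0.78$. With $i=4$, the product in (b) is about $2.4\times10^{-9}$. So, on a suitable horizon, a cost that is constant to within three parts in $10^9$ can produce any number of switches.

\begin{theorem}\label{thm:rate}
For each $\rho>0$ there is a constant $C$ such that, for all $N\ge2$ and $1\le K\le N$,
\[
\max\Big\{\gamma(\rho)(N-K),\ \tfrac12\gamma(2\rho)N\Big\}-C
\ \le\ \log\frac1{\sigma^*(N,K,\rho)}\ \le\ \gamma(\rho)N+C\sqrt N .
\]
Hence, for fixed $\rho$ and $N\to\infty$, $\sigma^*=\exp(-\Theta(N))$ uniformly in $K$. If $K=o(N)$, then $\sigma^*=\exp(-\gamma(\rho)N+o(N))$.
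\end{theorem}

\begin{proof}
Let $\sigma:=\exp(-\gamma(\rho)N-C\sqrt N)$, with $C>C_0$ so large that $\sigma\le1/(C_0N)$ for all $N$. Suppose that \eqref{slope} holds and the threshold is not monotone. Lemmas~\ref{lem:contact} and~\ref{lem:gap} give a time $t$ at which
\[
\dot e(t)\le-\lambda(t)\min\{e(t),\pi-e(t)\}\exp\bigl(-\gamma(\rho)N-C_0\sqrt N\bigr).
\]
This contradicts \eqref{slope}. Thus $\sigma^*\ge\sigma$, which is the right-hand inequality.

For the left-hand inequality, apply Proposition~\ref{pro:example}(a) with $\lambda=\rho K\mu$, $p=\pi/2$ and $\beta<\beta'<1$. The resulting cost has $\min\{e,\pi-e\}\ge(1-\beta')\pi/2$, so it satisfies \eqref{slope} with $\sigma=2\beta'/(1-\beta')$. Hence $\sigma^*\le2\beta/(1-\beta)$.

If $K<N$, take $i=K$, which gives $\beta=\exp(-\gamma(\rho)(N-K))$. For any $K$ we may also take $i=\lceil N/2\rceil$. Then $u_i\ge K\mu/2$, which gives $\beta=\exp(-\gamma(2\rho)\lfloor N/2\rfloor)$. In both cases $1-\beta$ is bounded below by a positive function of $\rho$.
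\end{proof}

Since the two estimates are tight at a constant cost, they also locate the optimal switch-off times.

\begin{cor}\label{cor:curve}
Let $\lambda\equiv\rho K\mu$ with $\rho>\rho_c$, and let $e\equiv p\in(0,\pi)$. For $K<i<N$, state $i$ is active exactly when $\Lambda(t,T)>s_i$, where
\[
|s_i-w(N-i)|\le C\sqrt{N-i}.
\]
Here $w$ is given by \eqref{gamma2}, and $C$ depends only on $\rho$ and $p/\pi$. \hfill$\Box$
\end{cor}

In this range of states, the station charges until its stock covers, to first order, a fraction $1/w$ of the expected remaining demand. The fraction does not depend on the price or the penalty, and is about $0.605$ at $\rho=1$. The proof is at the end of Appendix~\ref{app:example}.

\section{Conclusions}\label{sec:concl}

For costs below the penalty, the gap between \eqref{cysuff} and \eqref{cynec} has two parts. The dependence of \eqref{cysuff} on the horizon can be removed when the load is bounded below and the decline is measured relative to $\min\{e,\pi-e\}$. An exponential dependence on $N$ cannot be removed. Faster declines are safe if the margin is log-convex and demand is decreasing. Apart from an initial period of increasing cost, no other shape is safe for every station.

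Theorem~\ref{thm:rate} does not give the exact exponent when $K$ is proportional to $N$. The charging rate then varies across the states that matter, and we determine the exponent only up to a factor depending on $\rho$.

\appendix

\section{Proof of Proposition \ref{pro:convex}}\label{app:convex}

\begin{proof}
Let $s:=T-t\in[0,S]$, where $S:=T-t_0$ may be assumed positive, and let a prime denote $d/ds$. Since $1-y_i=(\pi-\Delta_i)/(\pi-e)$, on any interval where $e$ is continuous \eqref{ode} becomes the cooperative system
\begin{equation}\label{yode}
y_i'=F_i(s,y):=-\theta(1-y_i)+\lambda(y_{i+1}-y_i)-u_iy_i^++u_{i-1}y_{i-1}^+ .
\end{equation}
Under our hypotheses $e$ is continuous on $[t_0,T]$. As functions of $s>0$, $\theta$ is decreasing, $\lambda$ is increasing, and both are left-continuous. So \eqref{yode} holds for left derivatives at every $s>0$, and
\begin{equation}\label{Fmono}
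F_i(s,y)\text{ is increasing in }s\text{ whenever }y_i\le y_{i+1}\le1 .
\end{equation}
By \eqref{order}, the solution always satisfies these inequalities.

Let $s_i:=\inf\{s:y_i(s)>0\}$, with $s_i:=S$ if the set is empty, and put $s_0:=S$. Since $y_i(0)<0$, we have $0<s_N\le\dots\le s_1\le s_0$. We show by downward induction on $i$ that $Y:=(y_i,\dots,y_N)$ is increasing on $[s_i,s_{i-1}]$. There is nothing to prove if $s_i=S$, so let $s_i<S$.

We have $y_i(s_i)=0$ and $y_i\le0$ before $s_i$. Hence the left derivative of $y_i$ at $s_i$ is nonnegative. If $i<N$, then $y_{i+1}(s_i)>0$ by \eqref{order}, so $s_{i+1}<s_i$. By the induction hypothesis, the left derivatives of $y_{i+1},\dots,y_N$ at $s_i$ are nonnegative as well. Thus $F_j(s_i,y(s_i))\ge0$ for $i\le j\le N$.

On $[s_i,s_{i-1}]$ the term $u_{i-1}y_{i-1}^+$ vanishes, so $Y$ solves a closed cooperative system. By \eqref{Fmono}, the constant $Y(s_i)$ is a subsolution. Hence $Y(s_i+\varepsilon)\ge Y(s_i)$ for $0\le\varepsilon\le s_{i-1}-s_i$. Again by \eqref{Fmono}, $Y(\cdot+\varepsilon)$ is a supersolution on $[s_i,s_{i-1}-\varepsilon]$. It starts above $Y$, so it stays above $Y$. This completes the induction.

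Consequently $y_j$ is nonpositive on $[0,s_j]$ and increasing on $[s_j,S]$. So $y_j^+$ is increasing in $s$, that is, decreasing in $t$.
\end{proof}

\section{Proof of Lemma \ref{lem:fast}}\label{app:fast}

\begin{proof}
Put $c:=\ell(t)^2$ and $\theta_0:=\theta(t)$, and fix $\eta\in(0,c)$. Choose $\varepsilon>0$ such that, on $[t,t+\varepsilon]$, $\ell$ is constant, $e$ is $C^1$ and $|\theta-\theta_0|\le\eta$. Let $s\in[0,\varepsilon]$ measure time backward from $t+\varepsilon$. On this interval $\mu=\lambda^2/c$. With $G(x):=\lambda x+\mu x^+$, the right-hand sides in \eqref{yode} are
\[
F_1=-\theta+\theta y_1+\lambda y_2-G(y_1),\qquad
F_2=(\lambda-\theta)(1-y_2)-\mu y_2^++\mu y_1^+ .
\]
By \eqref{order}, $|y_1|$ and $|y_2|$ are at most $A:=\pi/\inf(\pi-e)$. Let $E(s):=(A+1)\exp(-\sqrt\lambda\,s)$. Define $\overline b$ and $\underline b$ by
\[
G(\overline b)=c-\theta_0+3\eta,\qquad G(\underline b)=c-\theta_0-3\eta .
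\]
Both are $O(1/\lambda)$, and their positive parts are $O(1/\mu)$. All inequalities below hold on $[0,\varepsilon]$ once $a$ is large.

\emph{Supersolution.} Let $\overline y:=(\overline b+E,\ (c+\eta)/\lambda+E)$. Since $G(\overline b+E)\ge G(\overline b)+\lambda E+\mu(E-|\overline b|)^+$,
\begin{align*}
F_1(\overline y)-\overline y_1'
&\le-\eta+|\theta||\overline b|+(\sqrt\lambda+|\theta|)E-\mu(E-|\overline b|)^+
\le-\eta+(\sqrt\lambda+2|\theta|)|\overline b|<0,\\
F_2(\overline y)-\overline y_2'
&\le\lambda-\theta-\mu(c+\eta)/\lambda+\mu\overline b^{\,+}+\sqrt\lambda E
=-\lambda\eta/c+O(\sqrt\lambda)<0 .
\end{align*}

\emph{Subsolution.} Let $\underline y:=(\underline b-2E,\ (c-\eta)/\lambda-E)$. Since $G(\underline b-2E)\le G(\underline b)-2\lambda E$,
\begin{align*}
F_1(\underline y)-\underline y_1'
&\ge\eta-|\theta||\underline b|+(\lambda-2|\theta|-2\sqrt\lambda)E>0,\\
F_2(\underline y)-\underline y_2'
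&\ge(\lambda-\theta)(1-c/\lambda)-\mu(c-\eta)/\lambda-\sqrt\lambda E
=\lambda\eta/c+O(\sqrt\lambda)>0 .
\end{align*}

At $s=0$ we have $\underline y\le y\le\overline y$, so the same holds at $s=\varepsilon$, which is time $t$. The function $G$ is increasing with Lipschitz constant $\lambda+\mu$, and $(\lambda+\mu)E(\varepsilon)\to0$. Therefore $\limsup_{a\to\infty}|G(y_1(t))-(c-\theta_0)|\le3\eta$. Letting $\eta\downarrow0$ gives the limit. The remaining assertions follow because $G(x)$ has the sign of $x$ and $|G(x)|\ge\lambda|x|$.
\end{proof}

\section{Proof of Lemma \ref{lem:exponent}}\label{app:exponent}

\begin{proof}
The expression defining $I_q(\omega)$ is concave in $\log z$, and is largest where $z-q/z=1/\omega$. It is affine in $q$, so $I_q(\omega)$ is convex in $q$. It therefore suffices to check (i) at $q=0$ and $q=r$. Note also that $h_q(z)=(z-1)(1-q/z)$, and that $x-1<\log(1+x)$ for $0<x<x_c$.

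Let $\rho\le\rho_c$, so that $w=1/(r-1)\le x_c$. The maximizer for $I_r(w)$ is $\bar z:=r$, and $h_r(r)=0$. Hence $I_r(w)=\log r=\gamma$. Also $I_0(w)\le\log(1+w)-\log w=\gamma$. For (ii), let $\bar w$ be the root of $I_0(\bar w)=\gamma$ in $(1,\infty)$.

Let $\rho>\rho_c$. For $x>0$ we have $x<m<2x$. The logarithmic derivative of $x(1+x)/m^2$ is
\[
\frac{1+2x}{1+x}\Big(\frac1x-\frac2m\Big)<0 .
\]
The function tends to $\infty$ as $x\downarrow0$, and equals $\rho_c$ at $x_c$, where $m=1+x_c$. So $x$ exists and is unique. Since $\log(1+x)>x-x^2$, we have $w=x(1+x)/m>1$, and hence $\gamma=I_0(w)>0$.

Put $\bar z:=m/x>1$. Then $w\bar z=1+x$, $wr/\bar z=x$ and $wr=m$. So $\bar z-r/\bar z=1/w$, and
\[
I_r(w)=\log\bar z-wh_r(\bar z)=\log\frac{1+x}{w}-(1+2x-w-m)=w-1-\log w=\gamma .
\]
Finally, $r/\bar z=m/(1+x)<1$ because $x<x_c$. Hence $h_r(\bar z)>0$.
\end{proof}

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

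Here and in Appendix~\ref{app:example} we set $\pi=1$ and use the expected remaining demand $s:=\Lambda(t,T)$ as the time variable. Put $r_j:=u_j/\lambda$, $f_j:=(\Delta_j-e)^+$ and $f_0:=0$. Then \eqref{ode} reads
\begin{equation}\label{sode}
\Delta_j'=\delta_{j+1}-r_jf_j+r_{j-1}f_{j-1},\qquad\Delta_j(0)=0,\qquad 1\le j\le N .
\end{equation}

\begin{proof}
We write $C$ for constants that depend only on $\rho$ and may change from line to line. Let $\tau:=\Lambda(t,T)$ and $p:=e(t)$ for the given $t$, and let $r:=1/\rho$. The sequence $r_j$ is increasing and concave in $j$, with
\[
r_j\le r,\qquad k_j:=r_j-r_{j-1}\le\frac rK\,\mathbf 1_{\{j\le K\}} .
\]
For $0\le d\le n$, let $J_d:=[\tau-w(d+1),\,\tau-wd]\cap[0,\infty)$. Steps 1 and 2 show that
\begin{equation}\label{line}
\delta_{i+d+1}(s)\le\eta:=\delta_{i+1}(\tau)\exp\bigl(\gamma n+C\sqrt{n+1}\bigr),\qquad s\in J_d,\quad 0\le d\le n .
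\end{equation}
Step 3 shows that $\eta$ cannot be small.

\medskip\noindent\emph{Step 1: the gaps dominate a killed Markov chain.}
For $2\le j\le N$, subtracting consecutive equations in \eqref{sode} gives
\[
\delta_j'=\delta_{j+1}-\delta_j-r_j(f_j-f_{j-1})+r_{j-2}(f_{j-1}-f_{j-2})+(2r_{j-1}-r_j-r_{j-2})f_{j-1}.
\]
The last term is nonnegative by concavity. Also $\delta_{N+1}'=-\delta_{N+1}+r_Nf_N-r_{N-1}f_{N-1}$.

By \eqref{order}, $0\le f_j-f_{j-1}\le\delta_j$ for $2\le j\le N$. So we may write $r_{j-1}(f_j-f_{j-1})=q_j\delta_j$ with $q_j=q_j(s)\in[0,r]$. Setting $q_{N+1}=k_{N+1}=\delta_{N+2}=0$, we obtain
\begin{equation}\label{forward}
\begin{aligned}
\delta_j'&\ge\delta_{j+1}-(1+q_j+k_j)\delta_j+q_{j-1}\delta_{j-1},&& i+2\le j\le N+1,\\
\delta_{i+1}'&\ge\delta_{i+2}-(1+r)\delta_{i+1}.
\end{aligned}
\end{equation}
The second line already gives \eqref{line} for $d=0$.

Fix $d\ge1$ and $s\in J_d$. Let $X$ be a Markov chain on $\{i+1,\dots,N+1\}$, started at time $s$ in state $i+d+1$. In a state $j>i+1$ it steps down at rate $1$ and up at rate $q_j$, and the state $i+1$ is absorbing. After time $\tau$ we set $q_j=k_j=0$. Let $H$ be the time elapsed until absorption, and let $A$ be the integral of $k_X$ over $[s,s+H]$.

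Kill the chain at rate $k_j$ in $j>i+1$ and at rate $1+r$ in $i+1$. By \eqref{forward}, the nonnegative vector $(\delta_{i+1},\dots,\delta_{N+1})$ is a supersolution of the forward equations of the killed chain. The comparison principle gives
\begin{equation}\label{fk}
\delta_{i+1}(\tau)\ge\delta_{i+d+1}(s)\;
\mathbb E\Bigl[\exp\bigl(-A-(1+r)(\tau-s-H)\bigr);\ H\le wd\Bigr].
\end{equation}

\medskip\noindent\emph{Step 2: change of measure.}
Let $v:=(1+d^{-1/2})/w$. Given the current value $q$ of $q_X$, let $z>0$ solve $z-q/z=v$. Then $1/w\le z\le C$. Under a new measure $\mathbb Q$, let $X$ step down at rate $z$ and up at rate $q/z$ until absorption.

Under $\mathbb Q$ the chain has drift exactly $-v$ before absorption, and its total jump rate is at most $C$. Optional stopping gives
\[
\mathbb E_{\mathbb Q}H=d/v,\qquad \mathbb E_{\mathbb Q}(vH-d)^2\le Cd .
\]
The event $H\le wd$ is the event $vH-d\le\sqrt d$. By Cantelli's inequality, its $\mathbb Q$-probability is at least $1/C$. The same two moments give $\mathbb E_{\mathbb Q}|\tau-s-H|\le C\sqrt d$.

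Before absorption, $X\wedge K$ has drift at most $-v$ when $X\le K$, and zero drift otherwise. So the expected time spent in $\{X\le K\}$ before absorption is at most $K/v$. Hence $\mathbb E_{\mathbb Q}A\le r/v\le rw$.

On $\{H\le wd\}$, the log-likelihood ratio of the path up to absorption is
\[
\log\frac{d\mathbb Q}{d\mathbb P}
=\sum_{\text{down steps}}\log z-\sum_{\text{up steps}}\log z-\int_s^{s+H}h_q(z)
=M+\int_s^{s+H}\bigl(v\log z-h_q(z)\bigr).
\]
Here $M$ is the difference of the two sums minus its $\mathbb Q$-compensator, so $\mathbb E_{\mathbb Q}M^2\le C\,\mathbb E_{\mathbb Q}H\le Cd$. By Lemma~\ref{lem:exponent}(i),
\[
v\log z-h_q(z)=\frac{\log z-wh_q(z)}{w}+\frac{\log z}{w\sqrt d}\le\frac\gamma w+\frac C{\sqrt d}.
\]
Thus $\log(d\mathbb Q/d\mathbb P)\le\gamma d+C\sqrt d+M$ on $\{H\le wd\}$.

Let $R:=|M|+A+(1+r)|\tau-s-H|$. We have shown that $\mathbb E_{\mathbb Q}R\le C\sqrt d$. By Markov's inequality, there is a constant $C_1=C_1(\rho)$ such that
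\[
\mathbb Q\bigl(H\le wd,\ R\le C_1\sqrt d\bigr)\ge1/C_1 .
\]
Restricting to this event and changing the measure, we find that the expectation in \eqref{fk} is at least $\exp(-\gamma d-C\sqrt d)$. This proves \eqref{line}.

\medskip\noindent\emph{Step 3: following the line.}
We claim that
\begin{equation}\label{etalarge}
\min\{p,1-p\}\le C(n+1)\eta .
\end{equation}
This proves the lemma, since the factor $C(n+1)$ can be absorbed into $\exp(C\sqrt{n+1})$.

\emph{Case $\tau\le w(n+1)$.} The intervals $J_d$ cover $[0,\tau]$. As $s$ increases, follow the quantity that equals $\Delta_{i+d}(s)$ on $J_d$. It starts at $0$ and ends at $\Delta_i(\tau)$. By \eqref{order}, it can only drop when we pass from $J_d$ to $J_{d-1}$. Within $J_d$, its derivative is at most $\delta_{i+d+1}\le\eta$, because $r_jf_j\ge r_{j-1}f_{j-1}$ in \eqref{sode}. Hence
\[
p\le\Delta_i(\tau)+\delta_{i+1}(\tau)\le\eta w(n+1)+\eta .
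\]

\emph{Case $\tau>w(n+1)$.} Now follow $D(s):=\Delta_{i+d+1}(s)-p$ on $J_d$, for $d=n,\dots,0$, taking $D$ right-continuous at the junctions. On $J_n$ it equals $1-p$, and $D(\tau)\le\delta_{i+1}(\tau)\le\eta$. By \eqref{line}, it drops by at most $\eta$ at each of the $n$ junctions.

By \eqref{slope}, the function $(1-e(s))\exp(\sigma s)$ is increasing in $s$. So for $\tau-wn\le s\le\tau$,
\[
p-e(s)\le(1-p)\xi,\qquad \xi:=\exp(\sigma wn)-1 .
\]
Inside $J_d$ with $d<n$, put $j:=i+d+1$ and $k(s):=k_j(s)$. Then \eqref{sode} and \eqref{line} give
\[
D'\ge-r_{j-1}(f_j-f_{j-1})-k_jf_j\ge-r\eta-k\bigl(D^++(1-p)\xi\bigr).
\]
At most $K$ of these intervals have $j\le K$, so $\int k\le rw$. Apply the integrating factor $\exp(\int k)$ up to the first time at which $D\le\eta$. Before that time $D$ is positive, and we obtain
\[
1-p\le\exp(rw)\bigl[(1+n+rwn)\eta+rw\,\xi\,(1-p)\bigr].
\]
If $C_0$ is large enough, then $\sigma\le1/(C_0(n+1))$ implies $\exp(rw)\,rw\,\xi\le\frac12$. Hence $1-p\le C(n+1)\eta$, which proves \eqref{etalarge}.
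\end{proof}

\section{Proofs of Proposition \ref{pro:example} and Corollary \ref{cor:curve}}\label{app:example}

\begin{proof}[Proof of Proposition \ref{pro:example}]
Let $n:=N-i$. We work with \eqref{sode}, define $e$ for increasing $s$, and fix the horizon at the end. Begin with $e\equiv p$.

\emph{Lower barrier.} For any $\omega>1$,
\begin{equation}\label{lower}
\Delta_j(s)\ge p-p\,\omega^{N-j}\exp\bigl(-(1-1/\omega)s\bigr),\qquad 1\le j\le N+1 .
\end{equation}
Indeed, the right-hand sides stay below $p$, so their $f$-terms vanish, and they satisfy the differential equations in \eqref{sode}. They are nonpositive at $s=0$ for $j\le N$, and less than $1$ for $j=N+1$. The comparison principle applies.

\emph{Upper barrier.} For $i\le j\le N+1$, define
\[
\phi_j(s):=(1-p)\,\bar z^{\,j-N-1}\exp\bigl(h_r(\bar z)s\bigr)\ \text{ in case (a)},\qquad
\phi_j:=(1-p)\prod_{l=j}^N\frac1{r_l}\ \text{ in case (b)}.
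\]
Here $r=1/\rho$, and $\bar z$ is from Lemma~\ref{lem:exponent}(ii). In case (a), for $i<j\le N$ we have $r_j\ge r_{j-1}\ge r$, and therefore
\[
\phi_{j+1}-\phi_j-r_j\phi_j+r_{j-1}\phi_{j-1}
\le\bigl[\bar z-1-r_{j-1}(1-1/\bar z)\bigr]\phi_j\le h_r(\bar z)\phi_j=\phi_j' .
\]
In case (b), $\phi_{j+1}=r_j\phi_j$, so the left-hand side is $0=\phi_j'$. In both cases $p+\phi_{N+1}\ge1$.

As long as $\Delta_i\le p$, we have $f_i=0$, so the equations for $j>i$ form a closed system. The functions $p+\phi_j$ are a supersolution of it. Thus
\begin{equation}\label{upper}
\Delta_{i+1}(s)\le p+\phi_{i+1}(s)\qquad\text{provided that }\Delta_i\le p\text{ on }[0,s].
\end{equation}

\emph{A small gap.} In case (a), let $\omega:=\bar w$ and $\bar s:=\bar wn$. By \eqref{lower} and Lemma~\ref{lem:exponent}(ii), $\Delta_i(\bar s)\ge p-p\beta>0$, and $\phi_{i+1}\le(1-p)\beta$ on $[0,\bar s]$. In case (b), $\phi_{i+1}=(1-p)\beta$, and by \eqref{lower} we can choose $\bar s$ with $\Delta_i(\bar s)\ge p-p\min\{\beta,\frac12\}$.

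Let $s^*$ be the first time at which $\Delta_i=p$, or $\bar s$ if this does not happen before $\bar s$. Put $\delta:=\delta_{i+1}(s^*)$. By \eqref{upper} and \eqref{order},
\[
\Delta_i(s^*)>0,\qquad 0\le p-\Delta_i(s^*)\le p\beta,\qquad 0<\delta\le p\beta+(1-p)\beta=\beta .
\]

\emph{Repeated switching.} Just after $s^*$, reset the cost to $\Delta_i(s^*)\le p$. In the original time direction this is an upward jump, if it is a jump at all. On $(s^*,s^*+\varepsilon]$, continue $e$ continuously with slopes $e'\in\{0,\beta'\}$.

However the slopes are chosen, $e$ and the $\Delta_j$ are Lipschitz there with a common constant. Hence $f_{i-1}\le f_i=O(\varepsilon)$ and $\Delta_i'=\delta+O(\varepsilon)$. Fix $\varepsilon$ so small that, for every choice of slopes,
\[
\frac\delta2\le\Delta_i'\le\frac{\beta+\beta'}2,\qquad 0<e<1,\qquad |e-p|\le\beta'p .
\]
Then $\Delta_i-e$ rises at a rate of at least $\delta/2$ when $e'=0$, and falls at a rate of at least $(\beta'-\beta)/2$ when $e'=\beta'$.

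Use slope $0$ until $\Delta_i-e=\zeta$, then slope $\beta'$ until $\Delta_i-e=-\zeta$, and repeat. For small $\zeta>0$, $L$ rounds fit into the interval. Finally put $T:=(s^*+\varepsilon)/\lambda$. In the original units, the slopes are $0$ and $-\beta'\pi\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:curve}]
The system \eqref{sode} is now autonomous, so we solve it for all $s\ge0$. By Proposition~\ref{pro:convex}, each $(\Delta_j-p)^+$ is increasing in $s$. Hence state $j$ is active exactly on an interval $(s_j,\infty)$.

Each $s_j$ is finite, by downward induction from $\Delta_{N+1}=1>p$. Indeed, once $\Delta_{j+1}>p$, the derivative $\Delta_j'=\delta_{j+1}\ge\Delta_{j+1}-p$ stays bounded away from zero for as long as $j$ is inactive.

Let $n:=N-i$. We have $\Delta_i(s_i)=p$ and $\lambda/u_i=\rho$. By \eqref{upper}, by \eqref{lower} with $\omega=w$ and $j=i-1$, and by Lemma~\ref{lem:exponent}(ii),
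\begin{align*}
\delta_{i+1}(s_i)&\le\exp\bigl(-\gamma n+h_r(\bar z)(s_i-wn)\bigr),\\
\delta_i(s_i)&\le w\exp\bigl(-\gamma n-(1-1/w)(s_i-wn)\bigr).
\end{align*}
Lemma~\ref{lem:gap}, with $\sigma=0$, applies at $s_i$ both to state $i$ and to state $i-1$. So both left-hand sides are at least $\exp(-\gamma n-C\sqrt n)$, with $C$ depending only on $\rho$ and $p$. Since $h_r(\bar z)>0$ and $w>1$, the first inequality bounds $s_i-wn$ from below, and the second bounds it from above, each by a constant multiple of $\sqrt n$.
\end{proof}

\end{document}
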